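# The Price of Virtual Buyer Groups, and Truthful Multi-Channel Spectrum Auctions That Regroup

Claude

*Autonomous unpublished manuscript*

*Abstract*—True-MCSA sells several identical channels per buyer by forming conflict-free groups and splitting them into virtual buyer groups. Each buyer therefore obtains all its channels through one group. We determine what this restriction costs. When demands are at most $D$, the best grouping retains a worst-case fraction $\rho_D$ of the optimal buyer value. We give an exact max-min formula for $\rho_D$, and show that $\rho_2=1/\sqrt2$ and $\rho_D\sim\ln\ln D/\ln D$. We then design deterministic auctions for a fixed supply and a public conflict graph that are truthful in both per-channel value and demand. Given an exact maximum-weight independent set oracle, the first keeps one group per buyer and attains $\rho_D$ asymptotically. The second regroups buyers from channel to channel. It runs in polynomial time with ratio $6$ on perfect graphs and $30+\varepsilon$ on disk graphs with arbitrary given radii. With the oracle, it has ratio $O(\log\log N/\log\log\log N)$ on every graph of $N$ buyers. Both extend to randomized, truthful, budget-balanced double auctions when sellers' channel counts are public and none exceeds a quarter of the supply. The extension loses a constant factor and an additive term of unavoidable order.

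## I. INTRODUCTION

Buyers that do not interfere can use the same channel. Many spectrum auctions exploit this by collecting such buyers into groups that bid as one. Chen, Huang and Huang carried the idea to multi-channel requests in True-MCSA [1]. They split a group into virtual buyer groups (VBGs), where the $i$th VBG contains the members that want an $i$th channel, and let the VBGs compete for single channels.

This construction ties a buyer to the same group on all its channels. With one-channel requests, every allocation arises from some grouping. With larger requests that is no longer so. The experiments in [1] cannot detect the difference, because their benchmark also allocates VBGs. We ask how much value is lost, even with the best grouping, and whether a truthful auction can recover it.

Our contributions are as follows.

(1) We find the exact worst-case loss for every demand bound $D$ (Theorem 2). The retained fraction is asymptotically $\ln\ln D/\ln D$, and a few isolated hotspots already force this. To retain a constant fraction, some buyers must join $D^{\Omega(1)}$ groups (Theorem 3).

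(2) We give a deterministic auction, GROUP, that forms its groups from the bids using an exact single-channel oracle. It is truthful in value and demand, and asymptotically optimal among all rules with one group per buyer (Theorems 1 and 4).

(3) We give a deterministic truthful auction, REGROUP, that passes this barrier (Theorem 5). To our knowledge it is the first deterministic, polynomial-time, truthful constant-factor auction for private demands on perfect graphs or on disk graphs with arbitrary radii. The earlier constant-factor mechanism for such disk graphs is truthful only in expectation [5]. With an exact oracle, the loss on any graph is less than doubly logarithmic.

(4) We add strategic sellers with public, bounded channel counts. This costs randomization, a constant factor and an additive term (Theorem 6).

Section II gives the model. Section III presents the auctions and proves their economic properties. Section IV analyzes efficiency, and Section V treats sellers. Sections VI and VII discuss related work and open questions.

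## II. PRELIMINARIES

### A. Problem Model

There are $K$ identical channels, $N$ buyers and a public conflict graph. Buyer $n$ privately knows $b_n\ge0$ and $d_n\in\{1,\dots,D\}$. It values $x$ channels at $b_n\min(x,d_n)$, and its utility is value minus payment. Sellers enter in Section V.

Let $P$ be the convex hull of the incidence vectors of independent sets. An *allocation* is a vector $x\le d$ that is a sum of $K$ such incidence vectors. Its value is $b\cdot x$, and the maximum value is $\mathrm{OPT}=\mathrm{OPT}(K)$. Keeping the most valuable channels shows that $\mathrm{OPT}(K')\ge(K'/K)\mathrm{OPT}(K)$ for $K'\le K$.

*Definition:* A **grouped allocation** consists of disjoint independent sets $G_t$ with positive integer *widths* $k_t$, where $\sum_tk_t\le K$. It uses $\sum_t k_t$ channels. A buyer $n\in G_t$ receives at most $\min(d_n,k_t)$ channels, and other buyers receive none.

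Every outcome of True-MCSA is grouped, whatever grouping and bidding algorithms it uses: $k_t$ is the number of winning VBGs of $G_t$. Let $\mathrm{GRP}$ be the best value of a grouped allocation, chosen with full knowledge of the bids. Define
$$\rho_D=\inf \mathrm{GRP}/\mathrm{OPT}$$
over all instances with demands at most $D$ and $\mathrm{OPT}>0$.

**An Example:** Let $K=2$. Two conflicting buyers bid $(1,1)$, and a distant buyer bids $(1,2)$. The distant buyer can share one channel with each of the others, so $\mathrm{OPT}=4$. Both width lists, $(2)$ and $(1,1)$, give at most $3$.

### B. Design Goals

An auction is *truthful* if reporting the true pair $(b_n,d_n)$ is a dominant strategy. Demands may be overstated or understated. It is *individually rational* if truthful bidders have nonnegative utility. It has *ratio* $\Gamma$ if its value $\mathrm{ALG}$ always satisfies $\mathrm{OPT}\le\Gamma\cdot\mathrm{ALG}$. Polynomial time means polynomial in $N$, $K$ and the length of the input.

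### C. Single-Channel Tools

The *oracle* returns a maximum-weight independent set among specified buyers. Ties are broken lexicographically, which a small perturbation of the weights achieves. We use two published facts.

**Fact 1** [11], [12]: Given the oracle, linear programs over $P$ with additional explicit constraints are solvable in polynomial time. On perfect graphs, the oracle and an optimal coloring are computable in polynomial time. Replacing vertices by cliques preserves perfection.

**Fact 2** [13]: Given closed disks in the plane and a fixed $\varepsilon>0$, one can compute from the geometry alone a constant number of subsets with two properties. On each subset, maximum-weight independent set is solvable exactly in polynomial time. For all nonnegative weights, some subset contains an independent set within a factor $1+\varepsilon$ of the overall maximum.

On disk graphs, REGROUP uses the *restricted oracle*, which optimizes exactly over the independent sets contained in one of these subsets. This family is bid-independent and closed under taking subsets. We take $\varepsilon\le1$.

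## III. GROUP AND REGROUP: CONCEPT AND DESIGN

### A. Concept

**(1) Fix the widths, and let the bids choose the groups.** GROUP cuts the band in advance and fills the blocks from widest to narrowest. A buyer has no influence on this process until it is selected.

**(2) Round down a linear program.** REGROUP adds a second source of channels, obtained by rounding down a fractional optimum. Rounding is harmful only to buyers with small fractional shares. A copy of GROUP recovers that loss, and needs only a small range of widths to do so.

**(3) Give each buyer the better of the two.** Taking the maximum of two truthful rules need not preserve truthfulness when demands are private. We show that both of our rules lie in a class of truthful rules that is closed under maxima.

### B. Design

**Step I: Band Plan**

A *plan* is a list of widths $k_1\ge k_2\ge\cdots$ with sum at most $K$. The *unit plan* has $K$ widths equal to $1$. For an integer $\Delta\le K$, put
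$$J=\lfloor\log_2\Delta\rfloor+1,\qquad h=\lfloor\log_2J-2\log_2\log_2J\rfloor,\qquad W=\Big\lfloor\frac{hK}{J+3h}\Big\rfloor .$$
Fix an absolute constant $\Delta_0$ such that $h,W\ge1$ whenever $K\ge\Delta\ge\Delta_0$. The *dyadic plan* has

- two blocks of width $W$;
- $W$ blocks of width $1$;
- a further $\lfloor W/(h2^j)\rfloor$ blocks of width $2^j$, for each $0\le j<J$.

Its total width is at most $3W+JW/h\le K$. To form the *plan for* $(K,\Delta)$, first replace $\Delta$ by $\min(\Delta,K)$. Use the dyadic plan if $\Delta\ge\Delta_0$, and the unit plan otherwise.

**Step II: Group Formation**

In round $t$, let $U_t$ be the set of buyers not yet grouped. The oracle selects $G_t\subseteq U_t$ using weights $b_n\min(d_n,k_t)$. Each $n\in G_t$ is assigned $\min(d_n,k_t)$ channels of block $t$.

GROUP runs this step with the plan for $(K,D)$ and proceeds to Step IV.

**Step III: Regrouping**

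This step has three parameters: a polytope $Q$ and integers $T,K_1\ge1$. Put
$$\tilde b_n=b_n\min(d_n,T)/T,\qquad \tilde d_n=\max(d_n,T).$$
Let $z$ be the lexicographically largest optimal solution of
$$\max\{\tilde b\cdot z:\ z\in K_1Q,\ z\le\tilde d\}.\tag{1}$$
Assign buyer $n$ exactly $y_n=\min(d_n,\lfloor z_n\rfloor)$ channels if $z_n\ge T$, and $y_n=0$ otherwise.

REGROUP runs Steps II and III on disjoint sets of channels, with the parameters in Tab. 1. Each buyer keeps the larger of its two assignments.

**Tab. 1** Parameters of REGROUP

| Case | $Q$ | $T$ | $K_1$ | Channels for Step III | Plan for Step II |
|---|---|---|---|---|---|
| (a) perfect graphs | $P$ | $1$ | $\lceil K/2\rceil$ | $K_1$ | unit, on $K_2=\lfloor K/2\rfloor$ channels |
| (b) disk graphs | see (2) | $1$ | $\lceil K/2\rceil$ | $K_1$ | unit, on $K_2=\lfloor K/2\rfloor$ channels |
| (c) any graph | $P$ | $\lfloor\ln N\rfloor+1$ | $\lfloor K/8\rfloor$ | $4K_1$ | for $(K_2,T)$, with $K_2=\lceil K/2\rceil$ |

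If $K=1$ in (a) or (b), or $K<8$ in (c), we run only Step II, with the unit plan on all $K$ channels.

In (b), order the disks by nonincreasing radius and let $E(n)$ be the set of earlier neighbors of $n$. Following the ordering relaxations of [4], set
$$Q=\Big\{z\ge0:\ z_n+\sum_{n'\in E(n)}z_{n'}\le1\text{ for all }n\Big\}.\tag{2}$$

**Step IV: Pricing**

Fix the other bids, and let $X(b,d)$ be the number of channels that a buyer receives by reporting $(b,d)$. It is charged Myerson's payment [10],
$$\mathrm{pay}(b,d)=bX(b,d)-\int_0^bX(t,d)\,dt.\tag{3}$$

Either auction may use a reserve price $p\ge0$. Buyers with $b_n<p$ are then left out of Steps II and III, with all parameters unchanged. The ratios below then refer to the remaining buyers.

### C. Proof of Auction Properties

**1) Feasibility**

**Lemma 1:** The vector $y$ can be realized on the channels reserved for Step III in polynomial time, using the oracle in case (c). In case (b), $P/5\subseteq Q\subseteq P$.

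**Proof:** Let $v=\lfloor z\rfloor$. Then $y\le v$ and $v\in K_1Q$.

(a) Replace each buyer $n$ by a clique of size $v_n$. The resulting graph is perfect and has clique number at most $K_1$. Color it using Fact 1.

(b) In order, give each buyer $v_n$ channels unused by its earlier neighbors. By (2), $K_1$ channels suffice. Applying this procedure to integer multiples of the vertices of $Q$ shows that $Q\subseteq P$.

Among six disks that meet a given disk and are at least as large, two have centers subtending an angle of at most $60^\circ$ at its center. Those two intersect. An independent set therefore has at most five members in $E(n)\cup\{n\}$, which gives $P/5\subseteq Q$.

(c) We use conditional expectations [14]. After $t$ channels, let $e_n$ be the number assigned to $n$, and put
$$\Psi_t=\sum_{n:\,v_n\ge T}2^{v_n-e_n}\Big(1-\frac{v_n}{2K_1}\Big)^{4K_1-t}.$$
Initially $\Psi_0\le N(2e^{-2})^T\le Ne^{-T}<1$. Since $v/K_1\in P$, there is a random independent set with marginals $v/K_1$. Giving it the next channel leaves the expectation of $\Psi$ unchanged. Minimizing $\Psi_{t+1}$ is one oracle call, so we can ensure $\Psi_{t+1}\le\Psi_t$.

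At $t=4K_1$ every term is below $1$, so $e_n>v_n$ whenever $v_n\ge T$. Discard the excess. □

**2) Truthfulness**

An *offer* is a triple $(k,q,B)$, where $1\le q\le k$ are integers and $B\subseteq[0,\infty)$ is upward closed. A report $(b,d)$ *accepts* it if
$$b\ge p\quad\text{and}\quad b\min(d,q)\in B.$$
Call $X$ an *offer rule* if there is a finite list of offers, independent of the report, such that $X(b,d)$ is the maximum of $\min(d,k)$ over the accepted offers. If no offer is accepted, $X(b,d)=0$.

An offer rule is nondecreasing in both arguments. The maximum of two offer rules with the same reserve is again one, by joining their lists.

**Lemma 2:** An offer rule with payment (3) is truthful and individually rational. It charges at least $pX(b,d)$.

**Proof:** The truthful utility is $u(b,d)=\int_0^bX(t,d)\,dt\ge0$. The payment bound holds because $X(t,d)$ is nondecreasing in $t$ and vanishes for $t<p$.

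Suppose type $(b,d)$ reports $(b',d')$ and receives $y$ channels. If $y=0$, its utility is zero, so assume $y\ge1$.

We first reduce to $d'=y$. Suppose $y<d'$ and $t\le b'$. Every offer accepted by $(t,d')$ has $q\le k\le y$, and is therefore accepted by $(t,y)$. Conversely, offers accepted by $(t,y)$ are accepted by $(t,d')$. Hence $X(t,y)=X(t,d')$ for all $t\le b'$, and the report $(b',y)$ has the same allocation and payment.

The convex function $u(\cdot,y)$ has subgradient $y$ at $b'$. Thus
$$\beta y-\mathrm{pay}(b',y)\le u(\beta,y)\qquad\text{for all }\beta\ge0.\tag{4}$$

CASE 1: $y\le d$. By (4), the deviating utility is at most $u(b,y)\le u(b,d)$.

CASE 2: $y>d$. By (4) with $\beta=bd/y$, the deviating utility is at most
$$u(bd/y,y)=\int_0^b\frac dy\,X(td/y,y)\,dt.$$
For every $a>0$ we have $(d/y)\min(y,a)\le\min(d,a)$. Taking $a=q$ shows that every offer accepted by $(td/y,y)$ is accepted by $(t,d)$. Taking $a=k$ then bounds the integrand by $X(t,d)$. So the deviating utility is at most $u(b,d)$. □

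**Lemma 3:** With the other bids fixed, Steps II and III each give buyer $n$ an offer rule.

**Proof:** Run Step II without $n$, and let $U_t^-$ be the set of ungrouped buyers in round $t$. Let $B_t$ be the set of weights with which $n$ would be selected from $U_t^-\cup\{n\}$. This set is upward closed.

If $n$ is present but not selected, the oracle returns the same set as without $n$. The two runs therefore agree until $n$ is selected, which happens in the first round whose offer $(k_t,k_t,B_t)$ it accepts. Widths are nonincreasing, so this is the widest accepted offer.

For Step III, drop the constraint $z_n\le\tilde d_n$ from (1) and set $\tilde b_n=\beta$. Let $z^*$ be the lexicographically largest optimum, and put $Z(\beta)=z_n^*$. Adding the optimality inequalities for two values of $\beta$ shows that $Z$ is nondecreasing.

With the constraint restored, we claim that
$$z_n=\min(\tilde d_n,Z(\tilde b_n)).$$
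This is clear if $z^*$ is feasible. Otherwise, if $z_n<\tilde d_n$, a small step from $z$ toward $z^*$ stays feasible. It improves the objective, or preserves the objective and improves the lexicographic order. This is a contradiction.

Consequently $y_n=\min(d_n,\lfloor Z(\tilde b_n)\rfloor)$ if $Z(\tilde b_n)\ge T$, and $y_n=0$ otherwise. This is the offer rule with offers $(k,T,\{w:Z(w/T)\ge k\})$ for $T\le k\le K_1$. □

**Theorem 1:** GROUP and REGROUP are deterministic, truthful and individually rational, and charge at least the reserve price per channel. They run in polynomial time given the oracle. Cases (a) and (b) of REGROUP need no external oracle.

**Proof:** By Lemmas 1–3 and Facts 1–2, it remains only to compute (3). For this it suffices to know $\inf B$ for each offer.

In Step II, $\inf B_t$ is the optimal weight without $n$ minus the best weight of other buyers in a set containing $n$. Two oracle calls find it.

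In Step III, let $F(\zeta)$ be the best objective value of the other buyers when $z_n=\zeta$. This function is concave and piecewise linear, and its breakpoints have polynomial bit length. The threshold for offer $k$ is $-T$ times the left derivative of $F$ at $k$. Two linear programs find it. □

## IV. EFFICIENCY RESULTS

### A. The Exact Price of Virtual Buyer Groups

Let $\mathcal A=\{a\in\mathbb R_{\ge0}^D:\sum_ia_i\le1\}$. For $1\le x\le D$ define
$$f_x(a)=\frac1x\sum_{i=1}^x\big(1-(1-a_i)^x\big).$$
One may think of $a_i$ as the fraction of the band given to $i$th VBGs.

**Theorem 2:** For every $D$,
$$\rho_D=\max_{a\in\mathcal A}\ \min_{1\le x\le D}f_x(a).$$

**Proof:** Write $\rho$ for the right-hand side.

(A) *Every instance has $\mathrm{GRP}\ge\rho\,\mathrm{OPT}$.* Fix a maximizing $a$ and an optimal allocation with channel sets $I_1,\dots,I_K$. With $\xi$ uniform on $[0,1)$, put
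$$g_i=\Big\lfloor\xi+K\sum_{j\le i}a_j\Big\rfloor-\Big\lfloor\xi+K\sum_{j<i}a_j\Big\rfloor .$$
Then $g_i$ is the floor or ceiling of $Ka_i$, its mean is $Ka_i$, and $\sum_ig_i\le K$.

Independently, put the channel sets in uniformly random order. Let $G_t$ be the $t$th set minus all earlier sets. Give it width $k_t=|\{i:g_i\ge t\}|$, discarding groups of width zero. The widths sum to $\sum_ig_i\le K$.

Consider a buyer with $x\ge1$ channels in the optimum, and let $\tau$ be the position of the first set containing it. It can be given
$$\min(x,k_\tau)\ge|\{i\le x:g_i\ge\tau\}|$$
channels. For integers $0\le g\le K$,
$$\Pr[\tau>g]=\varphi(g):=\binom{K-g}{x}\Big/\binom Kx .$$
The piecewise linear extension of $\varphi$ is convex. Jensen's inequality gives
$$\mathbb E\,\varphi(g_i)=\varphi(Ka_i)\le\mathbb E\,\varphi(\mathrm{Bin}(K,a_i))=(1-a_i)^x.$$
The last expression is the probability that independent sampling at rate $a_i$ misses $x$ given channels. The buyer thus receives at least $xf_x(a)\ge\rho x$ channels in expectation. Summing with weights $b_n$ proves (A).

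(B) *The bound is tight.* Each $f_x$ is concave. By the minimax theorem, there is a probability vector $w$ with $\sum_xw_xf_x(a)\le\rho$ for all $a\in\mathcal A$.

Take $K>D$. Create one buyer for every nonempty $A\subseteq\{1,\dots,K\}$ of size at most $D$, and let two buyers conflict when their sets are disjoint. A buyer of size $x$ has demand $x$ and per-channel value $w_x/(x\binom Kx)$. Giving channel $j$ to all sets containing $j$ meets every demand, so $\mathrm{OPT}=1$.

A group is an intersecting family. Call it a *star* if its members have a common element, and choose one such element as its center. The other groups are small, by a standard count (cf. [15]). In such a group, pick a member $A$ and, for each $j\in A$, a member $A_j$ that omits $j$. Every member contains some $j\in A$ and some element of $A_j$, hence one of at most $D^2$ fixed pairs.

Such a group therefore holds at most a fraction $D^4/K^2$ of the buyers of each size. There are at most $K$ groups, so the groups that are not stars contribute at most $D^4/K$.

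Let $C_i$ be the set of centers of stars of width at least $i$, and put $a_i=|C_i|/K$. Then $K\sum_ia_i\le\sum_tk_t$, so $a\in\mathcal A$. A buyer in a star receives an $i$th channel only if its set meets $C_i$. Comparing sampling with and without replacement, the fraction of $x$-sets that meet $C_i$ is at most $1-(1-a_i)^x+D^2/K$. The grouped value is therefore at most
$$\sum_xw_xf_x(a)+\frac{D^4+D^2}{K}.\tag{5}$$
Let $K\to\infty$. □

The *auction efficiency* $\alpha$ of [1] is the buyers' value minus the sellers' cost of the channels traded. In that measure the restriction can cost more.

**Corollary 1:** $\rho_1=1$ and $\rho_2=1/\sqrt2$. When sellers have positive costs, grouped allocations guarantee no positive fraction of the optimal auction efficiency, even for $D=2$.

**Proof:** The case $D=1$ is immediate. For $D=2$ we may take $a_2=1-a_1$, so $f_1=a_1$ and $f_2=\frac12+a_1-a_1^2$. Their minimum is largest at $a_1=1/\sqrt2$.

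Bound (5) holds for every probability vector $w$. Take $D=2$ and $w_2=1$, and let each channel cost $(1-\delta)/K$. The optimal efficiency is at least $\delta$. A grouped allocation has efficiency at most
$$\sum_{i=1}^2\big(\delta a_i-a_i^2/2\big)+20/K\le\delta^2+20/K.$$
Let $K\to\infty$ and then $\delta\to0$. □

### B. Impact of Hotspots

The asymptotic loss does not need the elaborate graph above. It also persists when a buyer may join several groups. Call an allocation *$\ell$-grouped* if each buyer lies in at most $\ell$ of the sets $G_t$ and draws its channels from their blocks.

**Theorem 3:** Let $J=\lfloor\log_2D\rfloor+1$. There is an instance with fewer than $2D$ buyers, whose graph is a disjoint union of cliques, in which every $\ell$-grouped allocation has value at most
$$\frac{\log_2(\ell J)+4}{J}\,\mathrm{OPT}.$$

**Proof:** Let $K=2^{J-1}$. For $0\le j<J$, clique $j$ has $K/2^j$ buyers bidding $(1,2^j)$. All demands can be met, so $\mathrm{OPT}=JK$.

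If $G_t$ meets clique $j$, the pair $(t,j)$ contributes at most $\min(k_t,2^j)$. Clique $j$ occurs in at most $\ell K/2^j$ pairs. Hence the pairs with $k_t\le2^j/(\ell J)$ contribute at most $K/J$ per clique, and at most $K$ in all.

For the remaining pairs, fix $t$. Those with $2^j\le k_t$ contribute less than $2k_t$ together. At most $\log_2(\ell J)+1$ indices satisfy $k_t<2^j<\ell Jk_t$, and each contributes at most $k_t$. Now sum over $t$ and use $\sum_tk_t\le K$. □

This graph is both perfect and a unit-disk graph.

### C. Efficiency of GROUP

**Lemma 4:** Let Step II run on $K$ channels and obtain value $S$. Let $x\ge0$ be a real vector with $x_n\le\min(d_n,\Delta)$ for all $n$.

(i) For the unit plan and $x\in\kappa P$, we have $b\cdot x\le(\Delta+\kappa/K)S$. With the restricted oracle, the same holds with $(1+\varepsilon)\kappa$ in place of $\kappa$ in the bound.

(ii) For the dyadic plan and $x\in KP$, we have $b\cdot x\le(2^h+K/W)S$.

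**Proof:** If $x\in\kappa P$, the set chosen in round $t$ weighs at least as much as $x/\kappa$ restricted to $U_t$. Summing over the rounds,
$$S\ge\frac1\kappa\sum_nb_nx_n\sum_{t:\,n\in U_t}\min(d_n,k_t).\tag{6}$$
The restricted oracle loses a factor $1+\varepsilon$ here.

(i) Grouped buyers contribute at most $\Delta S$ to $b\cdot x$. For every other buyer, the inner sum in (6) equals $K$.

(ii) For a buyer with $x_n>0$, put $v=\lceil x_n\rceil\le\min(d_n,\Delta)$. Buyers that receive at least $v/2^h$ channels contribute at most $2^hS$ to $b\cdot x$. Any other buyer is still available in every round of width at least $v/2^h$, and also in round 1. It suffices to show that its inner sum in (6) is at least $W$.

CASE 1: $v\ge W$. Round 1 contributes at least $W$.

CASE 2: $v\le2^h$. The $W$ blocks of width $1$ contribute $W$.

CASE 3: $2^h<v<W$. Let $j_0=\lfloor\log_2v\rfloor$. The $h$ widths $2^j$ with $j_0-h<j\le j_0$ lie in $[v/2^h,v]$. The blocks of each such width contribute at least $W/h-2^j$, for a total of at least $W-2v$. The two blocks of width $W$ contribute a further $2v$. □

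For $K\ge\Delta\to\infty$ we have $2^h\le J/(\log_2J)^2$ and $K/W=(1+o(1))J/\log_2J$, uniformly in $K$. Also, every $x\in KP$ has $x_n\le K$. Hence there is a nondecreasing function
$$\gamma(\Delta)=(1+o(1))\frac{\ln\Delta}{\ln\ln\Delta}$$
such that, for every $K$ and $\Delta$, the plan for $(K,\Delta)$ satisfies
$$b\cdot x\le\gamma(\Delta)S\quad\text{whenever }x\in KP\text{ and }x_n\le\min(d_n,\Delta)\text{ for all }n.\tag{7}$$

**Theorem 4:** GROUP has ratio $\gamma(D)$. Moreover, $\rho_D=(1+o(1))\ln\ln D/\ln D$. Thus no rule with grouped outcomes, truthful or not, has an asymptotically better worst-case ratio.

**Proof:** Apply (7) to an optimal allocation. Since GROUP has grouped outcomes, $\rho_D\ge1/\gamma(D)$. Theorem 3 with $\ell=1$ gives the matching upper bound. □

### D. Efficiency of REGROUP

**Theorem 5:** For all $K$ and $D$, REGROUP has ratio

(a) $6$ on perfect graphs;

(b) $30(1+\varepsilon)$ on disk graphs with a given representation;

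(c) $18\gamma(T)+32=O(\log\log N/\log\log\log N)$ on any graph, given the exact oracle.

**Proof:** For $K=1$, Step II is optimal, or within $1+\varepsilon$ in (b). For $K<8$ in (c), Lemma 4(i) gives ratio $8$. Otherwise, let $V=\tilde b\cdot z$ be the value of (1). Note that $\mathrm{ALG}$ is at least the value of either step.

(a) Scaling an optimal allocation gives $V\ge(K_1/K)\mathrm{OPT}$. The vector $z-\lfloor z\rfloor$ lies in $K_1P$ and has entries below $1$. Lemma 4(i) gives
$$V=b\cdot\lfloor z\rfloor+b\cdot(z-\lfloor z\rfloor)\le(2+K_1/K_2)\mathrm{ALG}.$$
The ratio is at most $2K/K_1+K/K_2$. This equals $6$ for even $K$. For $K=2k+1$ it equals $6-2/(k+1)+1/k\le6$.

(b) The same argument applies because $Q\subseteq P$. The inclusion $P/5\subseteq Q$ costs a factor $5$, and the restricted oracle costs at most $1+\varepsilon$.

(c) Write an optimal allocation as $x'+x''$, where $x'$ keeps the entries that are at most $T$. Since $x'/2\in K_2P$, inequality (7) gives $b\cdot x'\le2\gamma(T)\mathrm{ALG}$. Buyers in the support of $x''$ have $d_n>T$, so their bids enter (1) unchanged. Since $K_1\ge K/16$, we get $b\cdot x''\le16V$.

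It remains to bound $V$. Consider first a buyer with $z_n\ge T$. If $d_n\ge T$, then $b_ny_n\ge\tilde b_nz_n/2$. If $d_n<T$, then $z_n=T$ and $b_ny_n=b_nd_n=\tilde b_nz_n$. These buyers contribute at most $2\,\mathrm{ALG}$ to $V$.

For buyers with $z_n<T$, put $x_n=z_n\min(d_n,T)/T$, and put $x_n=0$ for the rest. Then $x\in K_1P\subseteq K_2P$ and $x_n\le\min(d_n,T)$. These buyers contribute $b\cdot x$ to $V$, which is at most $\gamma(T)\mathrm{ALG}$ by (7). Altogether,
$$\mathrm{OPT}\le\big(2\gamma(T)+16(2+\gamma(T))\big)\mathrm{ALG}.\qquad\square$$

## V. EXTENSION TO DOUBLE AUCTIONS

As in [1], seller $m$ has a private per-channel cost $s_m>0$ and a number $c_m$ of channels that it cannot misreport. Let $L=\sum_mc_m\ge8$, and assume $c_m\le L/4$ for all $m$. Unlike in True-MCSA, a winning seller may sell only some of its channels.

Let $\alpha^*$ be the optimal auction efficiency, $r$ the independence number of the conflict graph, and $H_r=\sum_{i\le r}1/i$. Let $\mathcal M$ be GROUP or REGROUP, with ratio $\Gamma\ge2$, and put $K=\lfloor L/8\rfloor$.

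### A. Design

**Step I: Seller Price.** Sort the sellers by ask, breaking ties by index. The *pivot* is the first seller at which cumulative supply exceeds $L/2$. Let $s$ be its ask. The sellers before it hold more than $L/4\ge2K$ channels. All channels needed below are bought from them at price $s$, in index order.

**Step II: Buyers.** Toss a fair coin. On heads, run $\mathcal M$ with $K$ channels and reserve $2s$, and buy only the channels in use.

On tails, independently make each buyer a *funder* or a *guest* with equal probability. All funders start active. Repeat the following while some funder is active and fewer than $K$ channels have been sold.

1. Call the oracle of $\mathcal M$ with unit weights on the active funders, obtaining $I$. Set $\lambda=2s/|I|$.
2. If some active funders bid below $\lambda$, deactivate them. Otherwise buy a channel, assign it to $I$ at price $\lambda$ each, and deactivate those whose demand is now met.

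If $K$ channels are sold, buy $K$ more and run $\mathcal M$ on the guests without a reserve.

### B. Proof of Auction Properties

**Theorem 6:** For every outcome of the coins, this auction is truthful, individually rational and free of deficit. Its efficiency is nonnegative and satisfies
$$\mathbb E\,\alpha\ge\frac{\alpha^*-18\,sLH_r}{128\,\Gamma}.$$

**Proof:** *Sellers.* Fix $m$, and find the first other seller at which the others' cumulative supply exceeds $L/2-c_m$. Seller $m$ precedes the pivot exactly when it precedes this seller, who is then the pivot. In that event, neither the price nor the quantity sold by $m$ depends on its ask. Truthful asking is therefore optimal and individually rational.

*Buyers.* Theorem 1 covers all buyers except funders. The price $\lambda$ never falls, since the active set only shrinks. A funder's report has no effect until it is deactivated. Every report thus buys an initial segment of one fixed sequence of channels with nondecreasing prices, and the true report buys a best such segment.

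*Budget.* On heads, and when funders buy fewer than $K$ channels, revenue is at least twice the expense. Then $\alpha$ is at least half the buyers' value. Otherwise the funders pay $2sK$, which covers all $2K$ channels, and $\alpha$ is at least the guests' value.

*Efficiency.* Fix an optimal $K$-channel allocation. Let $V_{\rm hi}$ be the contribution of buyers with $b_n\ge2s$, and let $V$ be the rest. On heads, $\alpha\ge V_{\rm hi}/(2\Gamma)$.

On tails, split $V=V_F+V_G$ between funders and guests. If funders buy $K$ channels, then $\alpha\ge V_G/\Gamma$. Otherwise every funder is satisfied or priced out. For each channel of the fixed allocation, list its priced-out users in reverse order of departure. When the $i$th left, at least $i$ of them were active. So $|I|\ge i/2$ with either oracle, and that user's bid is below $4s/i$. The funders' value is therefore at least $V_F-4sKH_r$. In both cases,
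$$\alpha\ge\big(\min(V_F,V_G)-4sKH_r\big)/\Gamma.$$

Each buyer contributes at most $2sK$ to $V$. A second-moment bound gives $\mathbb E|V_F-V_G|\le\sqrt{2sKV}\le V/2+sK$, and so $\mathbb E\min(V_F,V_G)\ge V/4-sK/2$. Averaging over the first coin,
$$\mathbb E\,\alpha\ge\frac{\mathrm{OPT}(K)-18sKH_r}{8\Gamma}.$$
The claim follows from $\mathrm{OPT}(K)\ge(K/L)\alpha^*$, $K/L\ge1/16$ and $\alpha\ge0$. □

The order of the additive term cannot be improved. The argument is a standard one for public goods [21], [22], adapted to this measure.

**Proposition 1:** Fix $c<1/8$, and let $\Gamma$ be bounded by a polynomial in $r$. For large $r$, no truthful, individually rational, deficit-free auction, even a randomized one, always achieves $\mathbb E\,\alpha\ge(\alpha^*-c\,sL\ln r)/\Gamma$.

**Proof:** Take $L$ one-channel sellers of cost $s$, and $r$ nonconflicting buyers of demand $L$. Let $\theta=s/(4\sqrt r)$. Draw values independently from $[s/(4r),\theta]$, with $\Pr[b_n\ge t]=s/(4rt)$ on that interval. Then $\mathbb E\,\alpha^*\ge sL(\ln r-6)/8$.

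Let $C\le L$ be the number of channels bought, and let $Y\sim\mathrm{Bin}(r,r^{-1/2})$ count the buyers of value $\theta$. Virtual values vanish below $\theta$. By Myerson's identity [10], expected revenue is at most $\mathbb E[\theta YC]$. Budget balance and a Chernoff bound for $Y>2\sqrt r$ give
$$s\,\mathbb EC\le\mathbb E[\theta YC]\le\tfrac s2\,\mathbb EC+\theta rLe^{-\sqrt r/3}.$$
Hence $\mathbb E\,\alpha\le r\theta\,\mathbb EC\le sLre^{-\sqrt r/3}$. This contradicts the claimed guarantee for large $r$. □

## VI. RELATED WORKS

TRUST [2] combines bid-independent grouping with McAfee's trade reduction [23]. True-MCSA [1] adds VBG splitting and evaluates efficiency by simulation. Serving every demand with one group per buyer and the fewest channels is the max-coloring problem [16]. We instead fix the number of channels and compare with unrestricted allocations. We know of no earlier determination of $\rho_D$.

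Among single-sided auctions, VERITAS [3] handles multi-channel requests by serving buyers greedily in bid order. Al-Ayyoub and Gupta [7] obtain constant ratios in geometric models with equal or comparable radii. Hoefer, Kesselheim and Vöcking [4] introduced relaxations based on inductive independence. The closest result to Theorem 5 is that of Hoefer and Kesselheim [5], which gives a constant ratio on disk graphs. It covers more valuations than ours, but is randomized and truthful only in expectation. Their universally truthful mechanisms [6] concern single-parameter bidders. The general conversions of algorithms into mechanisms in [17], [18] treat one private value per bidder and lose a logarithmic factor.

Several ingredients come from earlier work. The observation that an unselected buyer does not disturb Step II is the loser-independence of Chekuri and Gamzu [8], and the unit plan is their iterative packing. The two cases of Lemma 2 correspond to the vertical and diagonal incentive constraints of Devanur, Haghpanah and Psomas [9]. The funders' ascending price follows greedy cost-sharing mechanisms [19], [20]. Our additions are the band plan, the class of offer rules, and the use of that class to combine iterative packing with a rounded linear program.

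## VII. CONCLUSIONS AND FUTURE WORKS

Keeping each buyer in one group loses about 29% of the buyers' value in the worst case when demands are at most two. The retained fraction tends to zero as demands grow. Truthfulness does not require this loss: regrouping gives deterministic constant ratios on perfect graphs and disk graphs.

We do not know whether an exact single-channel oracle permits a deterministic truthful constant ratio on every graph. It is also open whether the polynomial-time guarantee of Theorem 6 can be achieved without randomization.
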